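# Posterior consistency in the single-cell compositional model, without an exceptional set and with a growing number of subtypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional model of Ma, Korthauer, Kendziorski and Newton asks, for each partition of $K$ cell subtypes, whether two multinomial vectors have equal block totals. Their double Dirichlet prior is consistent for fixed $K$ outside an exceptional set. Let $n$ be the smaller sample size and $N$ the total. We enlarge the prior, keeping its Dirichlet marginals and letting its weights depend on $N$. For fixed $K$ and $\log N=o(n)$, the posterior is then strongly consistent at every parameter. We next let $K$ grow. Suppose that all subtype frequencies are at least $\lambda/K$ with $0<\lambda\le1/2$, that $\log N=n^{o(1)}$, and that nonzero differences up to $n^{-a}$ may be ignored, with $0<a<1/2$. The threshold for uniformly correct posterior inference on all partitions jointly is then $K\sim(1-2a)\log n/\log\log n$. Below it an explicit prior succeeds, and above it no prior does.

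## 1. Introduction

Single-cell RNA sequencing resolves a tissue into cell subtypes, and a change of condition may alter how common each subtype is. Such a shift affects the expression distribution of some genes and leaves others alone. Ma, Korthauer, Kendziorski and Newton [1], building on scDD [2], made this precise in their compositional model. Each gene groups the $K$ subtypes into blocks of common expression. The gene is equivalently distributed when every block has the same total frequency in the two conditions. Gene-level inference thus rests on the posterior probabilities of these equalities.

The main asymptotic result of [1], their Theorem 4, concerns these probabilities under a double Dirichlet prior. It gives almost sure convergence to the correct values when $K$ is fixed, the two sample sizes have the same order, and the parameter avoids a set $Q$. This set is nonempty once $K\ge4$, and the authors point out that it can produce false discoveries. We know of no later consistency result that covers $Q$ or lets $K$ grow.

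We strengthen that theorem in two ways. First, we remove $Q$. No choice of double Dirichlet hyperparameters can do this (Proposition 1), so we add components to the prior. The enlarged prior keeps the Dirichlet marginals. With suitable weights, and unless one sample is exponentially larger than the other, it is consistent for fixed $K$ at every parameter. It also obeys a finite-sample bound for any $K$ (Theorem 1).

Second, we determine how many subtypes can be handled uniformly in the parameter. Let $n$ be the smaller sample size, and suppose all frequencies are at least $\lambda/K$. We show that a posterior which must judge all partitions jointly can resolve differences of order $K^{K/2}/\sqrt n$ and no smaller, while that quantity is small compared with $1/K$ (Theorems 2 and 3). This holds up to factors exponential in $K$ and logarithmic in the sample size. It yields the threshold stated in the abstract (Corollary 1).

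Bayesian model selection in fixed dimension is classical [3, 4]. It has also been studied for growing numbers of regressors [5] and for equalities among group parameters [6]. In those last two settings an intersection of models is again a model, which fails here. Logical coherence of simultaneous Bayesian tests is studied in [7] from a decision-theoretic viewpoint. Our hypotheses generate the resonance arrangement of hyperplanes [8], and our lower bound uses the ill-conditioned matrices of Alon and Vu [9], which extend a construction of Håstad [10].

## 2. Modeling

**2.1. Data, sampling model, and parameters.** As in the asymptotic analysis of [1], subtype labels are taken as known. The data $t=(t^1,t^2)$ are independent counts
$$t^1\sim\mathrm{Multinomial}_K(n_1,\phi),\qquad t^2\sim\mathrm{Multinomial}_K(n_2,\psi),\qquad K\ge2 .$$
The parameter $\theta=(\phi,\psi)$ lies in $\Omega=\Delta\times\Delta$, where $\Delta$ is the closed probability simplex. Write $\delta=\phi-\psi$, and mark true values by a subscript $0$. Put
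$$n=\min(n_1,n_2),\qquad N=n_1+n_2,\qquad s=K^2+2K\log(N+1).$$
In almost sure statements, the counts come from two i.i.d. sequences of cells, and $(n_1,n_2)$ follows a deterministic sequence with $n\to\infty$.

For $b\subseteq\{1,\dots,K\}$, let $1_b$ be its indicator vector and let $x(b)=\sum_{k\in b}x_k$. Define
$$V=\Big\{x\in\mathbb R^K:\sum_kx_k=0\Big\},\qquad H_b=\{x\in V:x(b)=0\}.$$
For a partition $\pi$ of the subtypes, the hypothesis of interest is
$$A_\pi=\{\theta:\delta\in G_\pi\},\qquad G_\pi=\bigcap_{b\in\pi}H_b .$$

A *flat* is any intersection of the spaces $H_b$, including $V=H_\emptyset$. Codimensions are taken within $V$. Let $F(\theta)$ be the smallest flat containing $\delta$, so that $\theta\in A_\pi$ exactly when $F(\theta)\subseteq G_\pi$. In this notation the exceptional set of [1] is
$$Q=\{\theta:F(\theta)\ne G_\pi\text{ for every }\pi\}.$$
For example, take $K=4$ and $\delta$ a nonzero multiple of $(1,-1,-1,1)$. The partitions $12|34$ and $13|24$ both hold, but their common refinement does not, and $\theta\in Q$.

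**2.2. A Dirichlet mixture over flats.** For a flat $G$, let $P_G$ be the following law on $\Omega$. Draw $\psi$ uniformly from $\Delta$, and then draw $\phi$ uniformly from the slice
$$S_G(\psi)=\Delta\cap(\psi+G).$$
Given real weights $w_G$, our prior is
$$P\propto\sum_G e^{w_G}P_G. \tag{1}$$

**Property 1:** Under each $P_G$, both $\phi$ and $\psi$ are $\mathrm{Dirichlet}(1,\dots,1)$.

**Property 2:** $P_{G_\pi}$ is the double Dirichlet component of [1] with $\alpha_k=1$ and $\beta_b=|b|$, the values used in their Theorem 4.

**Property 3:** Under $P_G$, $F(\theta)=G$ almost surely. Hence $P(A_\pi\mid t)=\sum_{G\subseteq G_\pi}P(G\mid t)$, where $P(G\mid t)$ is the posterior weight of component $G$.

Every one of the added components is needed.

**Proposition 1.** *Fix $K$. Suppose that a sequence of priors gives $P(A_\pi\mid t)\to1[\theta_0\in A_\pi]$ in probability for every $\pi$. Then these priors eventually give positive mass to $\{\theta:F(\theta)=F(\theta_0)\}$. In particular, the double Dirichlet mixture is inconsistent at every point of $Q$, whatever its hyperparameters. A prior that is consistent at all interior points must give positive mass to $\{F(\theta)=G\}$ for every flat $G$, and there are at least $2^{\lfloor(K-1)/2\rfloor^2}$ flats.*

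All proofs are in the appendices.

## 3. Theoretical issues

**3.1. Posterior consistency.** Call the weights *graded* if $w_V\ge0$ and $w_{G'}\ge w_G+5s$ whenever $G'\subsetneq G$. Write $W=w_{\{0\}}$ for the largest weight. The simplest graded choice is $w_G=5s\,\mathrm{codim}\,G$. Let $\gamma(\theta_0)$ be the smallest nonzero value of $|\delta_0(b)|$, with $\gamma(\theta_0)=\infty$ if $\delta_0=0$.

**Theorem 1.** *Use the prior (1).*

*(a) If the weights are graded, $\theta_0\in\Omega$, and $n\gamma(\theta_0)^2>4W$, then with probability at least $1-e^{-s}$,*
$$\max_\pi\big|P(A_\pi\mid t)-1[\theta_0\in A_\pi]\big|\le e^{-s}.$$

*(b) If $K$ is fixed, the weights are graded with $W=O(\log N)$, and $\log N=o(n)$, then for every $\theta_0\in\Omega$ and every $\pi$,*
$$P(A_\pi\mid t)\longrightarrow1[\theta_0\in A_\pi]\quad\text{almost surely}.$$

*(c) The convergence in (b) also holds for fixed $K$ and arbitrary constant weights, provided that $N=O(n)$ and all coordinates of $\theta_0$ are positive.*

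With the simplest graded weights, (a) applies once $n\gamma(\theta_0)^2\ge20Ks$. The restriction to interior points in (c) cannot be dropped. If $K=3$ and $\phi_0=\psi_0=(1,0,0)$, the components $G_{1|23}$ and $\{0\}$ have identical marginal likelihoods at all sample sizes, so constant weights never separate them.

The result passes directly to genes. With expression data $X$ and expression patterns $M_{g,\pi}$, Theorems 1 and 2 of [1] give the probability of equivalent distribution as $\sum_\pi P(A_\pi\mid t)P(M_{g,\pi}\mid X)$, conditionally on the labels. Suppose gene $g$ has true pattern $\pi_g$. Under (a), this probability differs from the correct value $1[\theta_0\in A_{\pi_g}]$ by at most $e^{-s}+1-P(M_{g,\pi_g}\mid X)$, simultaneously for all genes.

**3.2. Uniform consistency.** The gap $\gamma(\theta_0)$ is unknown and can be arbitrarily small. A uniform statement must therefore excuse errors on hypotheses that are only slightly false.

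Fix a resolution $\varepsilon>0$. Call $\pi$ *true* if $\theta_0\in A_\pi$, and *$\varepsilon$-false* if $|\delta_0(b)|>\varepsilon$ for some $b\in\pi$. Let $B_\pi(\theta_0)$ be the set of parameters that misjudge $\pi$. It equals $A_\pi^c$ if $\pi$ is true, $A_\pi$ if $\pi$ is $\varepsilon$-false, and is empty otherwise.

For $0<\rho\le1/K$, let $\Omega_\rho$ be the set of parameters whose coordinates are all at least $\rho$. Define the joint and marginal errors of a prior by
$$R_{\rm all}=\sup_{\theta_0\in\Omega_\rho}E_{\theta_0}P\Big(\bigcup_\pi B_\pi(\theta_0)\,\Big|\,t\Big),\qquad R_{\rm one}=\sup_{\theta_0\in\Omega_\rho}\max_\pi E_{\theta_0}P\big(B_\pi(\theta_0)\mid t\big).$$
Clearly $R_{\rm one}\le R_{\rm all}$.

The difficulty is that two flats can both pass very near the data while their intersection lies far away. Since either might hold, the posterior has to favor the intersection. We choose weights that pay for this extra distance.

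For a flat $G$, its orthogonal complement $G^\perp$ in $\mathbb R^K$ has a basis of indicator vectors. Let $h(G)$ be the smallest Gram determinant of such a basis. This positive integer is a variant of the squared height of a rational subspace [11]. Set
$$w_G=\frac{sK}{h(G)}\Big(\frac{64}{\rho}\Big)^{\mathrm{codim}\,G},\qquad \varepsilon_*=2\Big(\frac{64}{\rho}\Big)^{(K-1)/2}\sqrt{\frac{sK}{n}}. \tag{2}$$

**Theorem 2.** *The weights (2) are graded. If $\varepsilon_*\le\rho/5$, then the prior (1) with these weights has $R_{\rm all}\le2e^{-s}$ at every resolution $\varepsilon\ge\varepsilon_*$.*

For fixed $K$ and $\rho$, these weights satisfy $W=O(\log N)$. The same prior therefore enjoys Theorem 1(b) on the whole of $\Omega$.

**3.3. The number of subtypes.** Let $\chi(d)\ge1$ be the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$. Alon and Vu [9] (see also [12]) proved that
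$$\chi(d)\ge d^{d/2}\,2^{-(2+o(1))d}\qquad(d\to\infty). \tag{3}$$

**Theorem 3.** *Let $d,L\ge1$ be integers with $J=dL+1\le K$, and let $\rho\le1/(2K)$. If*
$$\varepsilon<\min\Big\{\frac1{8J},\ \frac{\chi(d)^L}{6\sqrt{nJ}}\Big\},$$
*then every prior on $\Omega$, even one depending on $K,n_1,n_2,\rho$ and $\varepsilon$, has*
$$R_{\rm all}\ge\frac13\qquad\text{and}\qquad R_{\rm one}\ge\frac1{3d+3}.$$

Take $\rho=\lambda/K$ with $0<\lambda\le1/2$, and take $L=1$ and $d=K-1$. Whenever $\varepsilon_*\le\rho/5$, Theorems 2 and 3 place the best resolution for the joint error between
$$(cK)^{K/2}\,n^{-1/2}\qquad\text{and}\qquad(CK)^{K/2}\,(\log N/n)^{1/2},$$
where $c$ and $C$ depend only on $\lambda$. The leading factors agree, which gives a sharp threshold.

**Corollary 1.** *Fix $0<a<1/2$ and $0<\lambda\le1/2$. Let $n\to\infty$ with $K=K_n$, $\varepsilon=n^{-a}$, $\rho=\lambda/K$ and $\log N=n^{o(1)}$. The following hold for all large $n$.*

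*(i) If $\limsup K\log\log n/\log n<1-2a$, the prior of Theorem 2 has $R_{\rm one}\le R_{\rm all}\le N^{-2K}$.*

*(ii) If $\liminf K\log\log n/\log n>1-2a$, every prior has $R_{\rm all}\ge1/3$ and $R_{\rm one}\ge1/\log n$.*

*(iii) If $K\ge\beta\log n$ for some fixed $\beta>0$, every prior has $R_{\rm one}\ge c(\beta)>0$.*

## 4. Discussion

The threshold does not come from a shortage of information about individual partitions. Let $\hat\delta$ be the difference of the empirical frequencies, and accept $A_\pi$ when $|\hat\delta(b)|\le\sqrt{2s/n}$ for all $b\in\pi$. By Lemma 1 below, with probability at least $1-e^{-s}$ this rule judges every partition correctly at resolution $2\sqrt{2s/n}$. It thus tolerates polynomial growth of $K$. Its decisions, however, need not be compatible with any single parameter value, whereas a posterior is a probability distribution on $\Omega$. The proof of Theorem 3 uses only this feature of the posterior.

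Several limitations remain. The threshold is sharp for the joint error. For the marginal error we show a jump from polynomially small to at least $1/\log n$, but we do not decide whether $R_{\rm one}$ can tend to zero slowly between the threshold and $K=o(\log n)$. The weights (2) are very large and serve to locate the threshold; those of Theorem 1 are better suited to practice. We have no closed form for the marginal likelihoods of the added components, although Lemma 2 bounds each by the solution of a convex program. Finally, errors in clustering the cells are not treated.

## Appendix A

*Proof of Properties 1–3.* By Fubini's theorem, $\psi$ is uniform on its slice given the coset $\psi+G$. So $\phi$ and $\psi$ are conditionally i.i.d. given that coset, which proves Property 1.

For $G=G_\pi$, the coset is specified by the block totals, which are Dirichlet with parameters $|b|$. The slice is a product of scaled simplices, one for each block. This proves Property 2.

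For interior $\psi$, the slice has dimension $\dim G$. If $G\not\subseteq H_b$, the condition $\delta(b)=0$ cuts out a null subset of the slice. This proves Property 3. ∎

*Proof of Proposition 1.* By considering two-block partitions, $F(\theta)=F(\theta_0)$ holds exactly when $\theta$ and $\theta_0$ belong to the same sets $A_\pi$. There are finitely many partitions, so the posterior probability of this event tends to one. That is impossible along any subsequence of priors for which the event is null.

The double Dirichlet component for $\pi$ has a density on $A_\pi$, so it has $F(\theta)=G_\pi$ almost surely. The mixture therefore gives no mass to $\{F(\theta)=F(\theta_0)\}$ when $\theta_0\in Q$.

Every flat $G$ equals $F(\theta_0)$ for some interior $\theta_0$: take $\psi_0$ uniform and $\delta_0$ a small generic vector of $G$. To count flats, let $r=\lfloor(K-1)/2\rfloor$, choose sets $S_1,\dots,S_r\subseteq\{r+1,\dots,2r\}$, and intersect the spaces $H_{\{i\}\cup S_i}$. On the resulting flat the coordinates $x_{r+1},\dots,x_{2r}$ are free and $x_i=-x(S_i)$. The $2^{r^2}$ choices thus give distinct flats. ∎

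## Appendix B

Let $\hat\phi=t^1/n_1$ and $\hat\psi=t^2/n_2$, and write $\hat\theta=(\hat\phi,\hat\psi)$. The likelihood is proportional to $e^{-\ell(\theta)}$, where
$$\ell(\theta)=n_1\mathrm{KL}(\hat\phi\|\phi)+n_2\mathrm{KL}(\hat\psi\|\psi).$$
Put
$$m_G=\int e^{-\ell}\,dP_G,\qquad D_G=\min\{\ell(\theta):\delta\in G\}.$$
The minimum is finite, and it is attained by lower semicontinuity. We have $P(G\mid t)\propto e^{w_G}m_G$.

We use Pinsker's inequality $|p(b)-q(b)|^2\le\mathrm{KL}(p\|q)/2$, together with
$$\frac12\sum_k\frac{(p_k-q_k)^2}{\max(p_k,q_k)}\le\mathrm{KL}(p\|q)\le\sum_k\frac{(p_k-q_k)^2}{q_k}. \tag{4}$$
The left inequality is Taylor's theorem for $x\mapsto x\log(x/q_k)-x+q_k$. The right one follows from $\log x\le x-1$.

**Lemma 1.** *There are at most $e^s$ flats. The event $\mathcal E=\{\ell(\theta_0)\le2s\}$ has probability at least $1-e^{-s}$. For every $\theta$ and $b$,*
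$$|\hat\delta(b)-\delta(b)|\le\sqrt{\ell(\theta)/n}. \tag{5}$$

*Proof.* Each flat is an intersection of $K-1$ spaces $H_b$, with repetition allowed. So there are at most $2^{K(K-1)}\le e^s$ flats.

The second claim is the method of types [13]. There are at most $(N+1)^{2K}\le e^s$ outcomes, and each has probability at most $e^{-\ell(\theta_0)}$.

For (5), apply Pinsker's inequality to each sample and use $\sqrt{x/2}+\sqrt{y/2}\le\sqrt{x+y}$. ∎

The next proof adapts the simplex-shrinking argument of Blum and Kalai [14].

**Lemma 2.** *For every flat and all data, $e^{-s-D_G}\le m_G\le e^{-D_G}$.*

*Proof.* The upper bound is immediate. Let $(\phi^*,\psi^*)$ attain $D_G$, and put $\nu=1/(N+1)$. With $P_G$-probability $\nu^{K-1}$, we have $\psi=(1-\nu)\psi^*+\nu x$ for some $x\in\Delta$.

For such $\psi$, the point $y=(1-\nu)\phi^*+\nu x$ lies in $S_G(\psi)$, because $y-\psi=(1-\nu)\delta^*\in G$. By convexity, $(1-\nu)y+\nu S_G(\psi)$ is a subset of the slice. It has conditional probability at least $\nu^{K-1}$.

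When $\phi$ falls in this subset, we have $\phi\ge(1-\nu)^2\phi^*$ and $\psi\ge(1-\nu)\psi^*$ coordinatewise. Hence
$$e^{-\ell(\theta)}\ge(1-\nu)^{2N}e^{-D_G}\ge e^{-2-D_G}.$$
Finally, $e^{-2}\nu^{2(K-1)}\ge e^{-s}$. ∎

Lemma 2 gives, for any two flats,
$$P(G\mid t)\le\frac{P(G\mid t)}{P(G'\mid t)}\le\exp\{w_G-w_{G'}-D_G+D_{G'}+s\}. \tag{6}$$
Call $G$ *active* if $P(G\mid t)>e^{-2s}$. By Lemma 1, the inactive flats have total posterior probability at most $e^{-s}$.

**Lemma 3.** *Suppose the weights are graded, $\mathcal E$ occurs, and $G$ is active. Then $D_G\le w_G+3s$, and $|\delta_0(b)|\le2\sqrt{W/n}$ whenever $G\subseteq H_b$.*

*Proof.* The first claim follows from (6) with $G'=V$, since $D_V=0$ and $w_V\ge0$. If $G\subseteq H_b$, apply (5) at $\theta_0$ and at a minimizer for $D_G$. This gives $\sqrt n\,|\delta_0(b)|\le\sqrt{D_G}+\sqrt{2s}$. Therefore $n\delta_0(b)^2\le2W+10s\le4W$, because $W\ge5s$. ∎

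*Proof of Theorem 1.* Write $F=F(\theta_0)$.

(a) Work on $\mathcal E$, and let $G$ be active. By Lemma 3 and the gap assumption, every $H_b$ containing $G$ contains $\delta_0$. Thus $G\supseteq F$. If $G\ne F$, then $w_F\ge w_G+5s$ and $D_F\le\ell(\theta_0)\le2s$. Inequality (6) with $G'=F$ now gives $P(G\mid t)\le e^{-2s}$, a contradiction. So $P(F\mid t)\ge1-e^{-s}$, and Property 3 finishes the proof.

(b) The condition in (a) holds eventually. Since $e^{-s}\le(N+1)^{-4}$ is summable over all pairs $(n_1,n_2)$, the Borel–Cantelli lemma applies.

(c) We follow the classical argument of [3, 4]. Below, $c$ and $C$ are positive constants, and all bounds hold eventually, almost surely.

By (4), $\ell(\theta)\ge cn\|\theta-\hat\theta\|^2$ on $\Omega$. Also $\ell(\theta)\le Cn\|\theta-\hat\theta\|^2$ on a small ball $U$ about $\theta_0$. The law of the iterated logarithm gives $n\|\hat\theta-\theta_0\|^2\le C\log\log n$.

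If $G\not\supseteq F$, the set $\{\delta\in G\}$ has positive distance from $\theta_0$, so $m_G\le e^{-cn}$.

If $G\supseteq F$, that set has dimension $r_G=K-1+\dim G$. On it, $P_G$ has density proportional to $1/\mathrm{vol}\,S_G(\psi)$, which is bounded above and away from zero within $U$. Gaussian integration over $U$, with an exponentially small contribution from outside $U$, gives $m_G\le Cn^{-r_G/2}$. Integration over the ball of radius $n^{-1/2}$ about $\theta_0$ gives $m_F\ge cn^{-r_F/2}(\log n)^{-C}$.

Thus $m_G/m_F\to0$ for every $G\ne F$, and $P(F\mid t)\to1$. ∎

## Appendix C

**Lemma 4.** *Let $G$ be a flat with $G\not\subseteq H_b$. Put $G'=G\cap H_b$, and let $v\ne0$ be the orthogonal projection of $1_b$ onto $G$. The weights (2) satisfy*
$$w_{G'}\ge\frac{64}{\rho\|v\|^2}\,w_G\ge256\,w_G. \tag{7}$$
*Moreover, $w_G\ge s$ for every flat, the weights are graded, and $\varepsilon_*=2\sqrt{W/n}$.*

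*Proof.* Append $1_b$ to a basis of $G^\perp$ that attains $h(G)$. The result is a basis of $G'^\perp$. Its Gram determinant is multiplied by $\mathrm{dist}(1_b,G^\perp)^2=\|v\|^2$. Hence $h(G')\le h(G)\|v\|^2$, which gives the first inequality.

Since $G\subseteq V$, we have $\|v\|^2\le|b|(K-|b|)/K\le K/4$. Together with $\rho\le1/K$, this gives the second inequality.

Any strict inclusion of flats is a chain of such steps. Also $h(V)=K$, so $w_V=s$. Thus the weights are at least $s$ and are graded. Finally $h(\{0\})=1$, so $W=sK(64/\rho)^{K-1}$. ∎

*Proof of Theorem 2.* By symmetry, assume $n=n_1$. Fix $\theta_0\in\Omega_\rho$ and work on $\mathcal E$. The hypothesis says that $\sqrt{W/n}\le\rho/10$.

We claim that every active flat lies in every $H_b$ with $\delta_0(b)=0$. Suppose instead that $G$ is active, $\delta_0(b)=0$ and $G\not\subseteq H_b$. Take $G'$ and $v$ as in Lemma 4, and let $(\phi^*,\psi^*)$ attain $D_G$. Lemmas 3 and 4 give $D_G\le4w_G$. By (5),
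$$n\delta^*(b)^2\le\big(\sqrt{D_G}+\sqrt{2s}\big)^2\le12w_G .$$

We move $\phi^*$ so as to meet the additional constraint. Define
$$\phi'=\phi^*-\delta^*(b)\,\frac{v}{\|v\|^2}.$$
Since $v\in G$ and $v(b)=\|v\|^2$, we have $\phi'-\psi^*\in G'$. By (7),
$$\|\phi'-\phi^*\|^2\le\frac{12w_G}{n\|v\|^2}\le\frac{3\rho\,w_{G'}}{16n}. \tag{8}$$

Pinsker's inequality and (8) give, for each $k$,
$$|\hat\phi_k-\phi_{0,k}|\le\sqrt{s/n}\le0.1\rho,\qquad|\phi_k^*-\hat\phi_k|\le\sqrt{2W/n}\le0.15\rho,\qquad|\phi'_k-\phi^*_k|\le0.1\rho .$$
It follows that $\phi'_k\ge\rho/2$ and $\max(\hat\phi_k,\phi_k^*)\le2\phi_k'$. In particular $\phi'\in\Delta$, since the coordinates of $v$ sum to zero.

Using both sides of (4), and then (8),
$$\mathrm{KL}(\hat\phi\|\phi')\le2\sum_k\frac{(\hat\phi_k-\phi_k^*)^2}{\phi'_k}+2\sum_k\frac{(\phi_k^*-\phi_k')^2}{\phi_k'}\le8\,\mathrm{KL}(\hat\phi\|\phi^*)+\frac{3w_{G'}}{4n}.$$
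Consequently
$$D_{G'}\le\ell(\phi',\psi^*)\le8D_G+\tfrac34w_{G'}\le32w_G+\tfrac34w_{G'} .$$
Now (6), (7) and $s\le w_G$ yield
$$P(G\mid t)\le\exp\{34w_G-\tfrac14w_{G'}\}\le e^{-30w_G}\le e^{-2s}.$$
This contradicts the activity of $G$ and proves the claim.

Every active flat is therefore contained in $G_\pi$ for each true $\pi$. By Lemma 3, no active flat is contained in $G_\pi$ for an $\varepsilon$-false $\pi$ when $\varepsilon\ge\varepsilon_*$. By Property 3, active components give no mass to $\bigcup_\pi B_\pi(\theta_0)$. The inactive components contribute at most $e^{-s}$ to $R_{\rm all}$, and so does the failure of $\mathcal E$. ∎

## Appendix D

*Proof of Theorem 3.* By symmetry, assume $n=n_1$. We construct two parameters that are hard to distinguish and that make incompatible demands on the posterior. This is Le Cam's two-point method.

*Step 1: an ill-conditioned system.* We chain $L$ copies of an extremal matrix, in the manner of the product construction in [9]. Let $T$ be an invertible $d\times d$ matrix with entries in $\{0,1\}$ and $|(T^{-1})_{pq}|=\chi(d)$. Index the coordinates of $\mathbb R^J$ by the pairs $(j,i)$ with $1\le j\le L$ and $1\le i\le d$, together with one more index $\star$.

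Let $b_{j,i}=\{(j,i'):T_{ii'}=1\}$, except that for $j\ge2$ the set $b_{j,q}$ also contains $(j-1,p)$. The linear system
$$x(b_{j,i})=c_{j,i}\ \text{ for all }(j,i),\qquad\text{all coordinates of }x\text{ sum to }0, \tag{9}$$
is block triangular. It has a unique solution for every right side.

Let $x$ be the solution with $c_{1,q}=1$ and all other $c_{j,i}=0$. Its successive blocks are
$$x_{1,\cdot}=T^{-1}e_q,\qquad x_{j,\cdot}=-x_{j-1,p}\,T^{-1}e_q .$$
Hence $\|x\|_\infty\ge|x_{L,p}|=\chi(d)^L$.

*Step 2: two parameters.* Let $\eta>\varepsilon$ be the minimum displayed in the theorem. Put
$$\tau=\eta/\|x\|_\infty,\qquad u=\tau x,\qquad u'=u-\tau(e_r-e_\star),$$
where $r$ is any element of $b_{1,q}$. Both vectors have coordinate sum zero, and $u'(b_{1,q})=0$. Moreover,
$$\|u\|_\infty=\eta,\qquad\|u'\|_\infty\le2\eta\le\frac1{4J},\qquad\tau\le\frac1{6\sqrt{nJ}} .$$

Divide the $K$ subtypes into $J$ groups, each of size at least $K/(2J)$. Identify sets of coordinates with the corresponding unions of groups. Let $\psi_0$ be uniform. Obtain $\phi_0$ and $\phi_0'$ from $\psi_0$ by spreading each coordinate of $u$, respectively $u'$, evenly over its group.

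Each frequency changes by at most $1/(2K)$. So $\theta_0=(\phi_0,\psi_0)$ and $\theta_0'=(\phi_0',\psi_0)$ lie in $\Omega_\rho$, and every group has mass at least $1/(4J)$ under $\phi_0'$. The vectors $\phi_0$ and $\phi_0'$ differ on two groups only, by total mass $\tau$ on each. By (4),
$$n\,\mathrm{KL}(\phi_0\|\phi_0')\le8nJ\tau^2\le2/9 .$$
By Pinsker's inequality, the two laws of $t$ are within total variation distance $1/3$.

*Step 3: incompatible demands.* Fix $i$ and a parity. The sets $b_{j,i}$ with $j$ of that parity and $(j,i)\ne(1,q)$ are disjoint. Complete them to a partition by adding the complement of their union. This gives a list $\pi_1,\dots,\pi_{2d}$ of partitions, all true under $\theta_0$.

Choose a group on which $|u|$ equals $\eta$, and let $\pi_0$ separate it from the rest. This partition is $\varepsilon$-false under $\theta_0$. Let $\pi'$ separate $b_{1,q}$ from the rest. This partition is true under $\theta_0'$.

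If $\theta$ belongs to $A_{\pi'}$ and to all of $A_{\pi_1},\dots,A_{\pi_{2d}}$, then the group totals of $\delta$ solve (9) with zero right side. They therefore vanish, and $\theta\in A_{\pi_0}$. In other words,
$$B_{\pi'}(\theta_0')\ \cup\ \bigcup_{i=0}^{2d}B_{\pi_i}(\theta_0)=\Omega .$$

Take posterior probabilities and then expectations under $\theta_0$. Changing the first expectation to one under $\theta_0'$ costs at most $1/3$, so
$$E_{\theta_0'}P\big(B_{\pi'}(\theta_0')\mid t\big)+E_{\theta_0}P\Big(\bigcup_{i=0}^{2d}B_{\pi_i}(\theta_0)\,\Big|\,t\Big)\ge\frac23 .$$
The left side is at most $2R_{\rm all}$, and also at most $(2d+2)R_{\rm one}$. ∎

*Proof of Corollary 1.* (i) For some $\beta<1-2a$, we eventually have $K\le\beta\log n/\log\log n$. Then $(64K/\lambda)^K\le n^{\beta+o(1)}$ and $sK=n^{o(1)}$. Hence, for large $n$,
$$\varepsilon_*\le n^{(\beta-1)/2+o(1)}\le n^{-a}\le\rho/5 .$$
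Apply Theorem 2 and note that $2e^{-s}\le N^{-2K}$.

(ii) Choose $\beta$ strictly between $1-2a$ and the limit inferior. Take $L=1$ and $J=d+1=\lfloor\beta\log n/\log\log n\rfloor$, which is at most $K$ for large $n$. By (3),
$$\frac{\chi(d)}{6\sqrt{nJ}}\ge n^{(\beta-1)/2-o(1)}>n^{-a}.$$
Also $1/(8J)>n^{-a}$ and $3d+3\le\log n$ for large $n$. Apply Theorem 3.

(iii) By (3), we can fix $d$, depending only on $\beta$, with $\chi(d)\ge e^{d/\beta}$. Take $L=\lfloor(\beta\log n-1)/d\rfloor$. Then $J\le\beta\log n\le K$ and $\chi(d)^L\ge ne^{-(d+1)/\beta}$. Theorem 3 applies for large $n$ and gives $R_{\rm one}\ge1/(3d+3)$. ∎
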